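# Path or nothing: the sharp threshold for PCA along graph paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Path PCA seeks a principal component supported on a path of a known directed acyclic graph. For graphs with $k$ layers and degree $d$, Asteris et al. (2015) found its sample complexity up to constant factors. We find the best possible constant for every fixed degree and spike strength.

On locally tree-like layer graphs, the problem has a discontinuous transition at an explicit sample size $n=\alpha_c k$. Below it, no estimator correlates with a random signal or with its path. Above it, constrained variance maximization recovers almost the whole path and is as accurate as the best estimator that is told the path.

On all other layer graphs, correlation with a random signal is possible strictly earlier, but almost complete path recovery is impossible with $O(k)$ samples.

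## 1. Introduction

Consider $n$ samples from $\mathcal N(0,\mathbf I+\beta x_\star x_\star^\top)$, where $x_\star$ is a unit vector on $k$ known coordinates. The behavior of Principal Component Analysis (PCA) in this model is known exactly. As $n/k\to\alpha$, the squared inner product between $x_\star$ and the empirical principal component tends to

$$
q(\alpha)=\max\Big\{0,\ \frac{\alpha\beta^2-1}{\alpha\beta^2+\beta}\Big\}\tag{1}
$$

(Paul, 2007). We ask what replaces (1) when the $k$ coordinates form an unknown path in a graph.

**Graph Path PCA.** Let $G$ be a directed acyclic graph on $p$ variables, with source $S$ and terminal $T$. Write $\mathcal P(G)$ for its $S$–$T$ paths, and $\mathcal X(G)$ for the unit vectors supported within one such path. Asteris, Kyrillidis, Dimakis, Yi and Chandrasekaran (2015) proposed the *canonical estimator*

$$
\widehat x\in\operatorname*{arg\,max}_{x\in\mathcal X(G)}\ x^\top\widehat\Sigma x,\tag{2}
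$$

where $\widehat\Sigma$ is the empirical covariance. For graphs with $k$ layers and degree $d$, they showed that $O(\log(p/k)+k\log d)$ samples suffice. They proved a lower bound of the same order for $d\ge10$.

Their bounds leave the constants undetermined and do not address recovery of the path. They also leave open whether the graph matters beyond the numbers $(p,k,d)$.

**Our Contributions:**

1. We prove that on locally tree-like layer graphs, every estimator is asymptotically orthogonal to a random signal when $n/k\to\alpha<\alpha_c$. The constant $\alpha_c$ is explicit.

2. We show that this lower bound is exact. For $\alpha>\alpha_c$, the estimator (2) correlates with every signal on every layer graph. For a random signal on a tree-like graph, it attains the known-path value (1) and misses only $o(k)$ vertices. If short detours are absent, it misses a bounded number, although the loadings are not bounded away from zero.

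3. We prove that the tree-like graphs are the only layer graphs with this behavior.

For example, take $\beta=1$, $d=2$ and $p=k^2$. With the path known, the squared correlation starts to grow from zero at $n=k$. With the path hidden in a tree-like graph, it stays at zero until $n\approx10.3k$ and then jumps to about $0.82$.

**Related Work.** Cai, Li and Ma (2021) and Wang, Lou and Pananjady (2023) extend minimax bounds for PCA to general structural constraints, again up to constants. The latter also give evidence of computational hardness for fully connected layers.

Sharp all-or-nothing transitions are known for unstructured sparse spikes with discrete entries (Barbier, Macris and Rush, 2020; Niles-Weed and Zadik, 2020). There the entropy of the support dominates that of the loadings, and the threshold is that entropy divided by the information per unit of signal. At bounded degree the two contributions are comparable, and this rule fails: in the example it predicts $4.5k$. Aubin et al. (2019) give variational formulas for structured priors when $p$ is proportional to $n$, whereas tree-like graphs force $p/n\to\infty$.

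Paths observed directly in noise appear in trellis decoding (Viterbi, 1967) and in detection on trees and lattices (Arias-Castro et al., 2008). In PCA, the vertices of a path are coupled through unobserved factor scores, so the evidence for a path is not a sum over its vertices.

We borrow three ideas.

- Conditioning on the planted structure and summing over its intersections with competitors is used for planted subgraphs by Mossel et al. (2023).
- The one-path divergence in Lemma 2 is known in essence (Miolane, 2017). Our short derivation follows the area argument of Méasson, Montanari and Urbanke (2008).
- Lemma 5 is an elementary form of the continuity of spherical integrals (Maïda, 2007). Guionnet and Husson (2020) use that continuity to study large deviations of eigenvalues.

## 2. The Data Model – A Sharp Threshold

**The layer graph.** A $(p,k,d)$-layer graph has $k$ layers of $m=p/k$ vertices. Consecutive layers are joined by a $d$-regular bipartite graph, directed forward. As in the simulations of Asteris et al., $S$ and $T$ carry no variables. A path thus consists of one vertex per layer, and $|\mathcal P(G)|=md^{k-1}$.

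Throughout, $d\ge2$ and $\beta>0$ are fixed, $k\to\infty$, and

$$
\frac nk\to\alpha\in(0,\infty),\qquad h_k:=\frac1k\log|\mathcal P(G)|\to h<\infty .
$$

In particular, $h=\log d$ when $p=e^{o(k)}$.

Call a vertex an *$r$-fork* if two distinct directed paths with $r$ edges start there and end at the same vertex of a later layer. A sequence of graphs is *locally tree-like* if, for every fixed $r$, the fraction of vertices that are $r$-forks tends to zero.

Such graphs exist for every sequence $m\to\infty$. Label each layer by $\mathbb Z_m$ and join $a$ to $da,da+1,\dots,da+d-1$. All in-degrees equal $d$, and there is no $r$-fork when $d^r\le m$. We call this standard construction the *de Bruijn layer graph*.

**Spike along a random path.** The samples are the columns of

$$
Y=\sqrt\beta\,x_\star u^\top+Z\in\mathbb R^{p\times n},
$$

where $u$ and $Z$ have independent standard Gaussian entries, and $\widehat\Sigma=YY^\top/n$.

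A *random signal* $x_\star$ is obtained by drawing a uniform path $\pi_\star$ and placing on it an independent uniform unit vector $\xi\in\mathbb R^k$. Equivalently, its loadings are normalized Gaussians, as in the simulations of Asteris et al. For unit vectors, their loss satisfies

$$
\|\widehat x\widehat x^\top-x_\star x_\star^\top\|_F^2=2-2\langle\widehat x,x_\star\rangle^2 .
$$

We write $Y_I$ for the rows indexed by $I$, and $\|\cdot\|$ for the Euclidean or operator norm. The estimator (2) selects the path $\widehat\pi$ maximizing $\|Y_\pi\|$. "With high probability" (w.h.p.) means with probability tending to one.

**The threshold.** Let $\psi(s)=\frac12(s-\log(1+s))$, which is convex and increasing on $[0,\infty)$. Define

$$
\Psi(\alpha,\beta)=\int_0^\alpha\psi\big(\beta q(a)\big)\,da .
$$

This vanishes for $\alpha\beta^2\le1$. For $\alpha\beta^2>1$, differentiation verifies that

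$$
\Psi(\alpha,\beta)=\frac12\Big[\alpha\beta-\frac1\beta+\log\frac{1+\beta}{\beta(1+\alpha\beta)}+\alpha\log\frac{1+\alpha\beta}{\alpha\beta(1+\beta)}\Big].\tag{3}
$$

In this range $\Psi$ is continuous, strictly increasing and unbounded in each argument. The threshold $\alpha_c$ is the unique solution of

$$
\boxed{\ \Psi(\alpha_c,\beta)=h.\ }
$$

We abbreviate $\Psi=\Psi(\alpha,\beta)$ and $q=q(\alpha)$. Besides textbook inequalities, we use one published result.

**Fact 1** (Benaych-Georges and Nadakuditi, 2012). *Let $M=\sqrt{\beta n}\,xw^\top+Z\in\mathbb R^{k\times n}$, where $x,w$ are fixed unit vectors, $Z$ is standard Gaussian, and $n/k\to\alpha>\beta^{-2}$. In probability, the two largest singular values satisfy*

$$
\frac{\sigma_1^2}{n}\to\Lambda(\beta):=(1+\beta)\Big(1+\frac1{\alpha\beta}\Big),\qquad
\frac{\sigma_2^2}{n}\to(1+\alpha^{-1/2})^2<\Lambda(\beta).
$$

*The squared inner products of the top left and right singular vectors with $x$ and $w$ tend to $q$ and $\beta q/(1+\beta q)$, respectively.*

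Because of the spectral gap, the limits are unchanged if $\beta$ is replaced by $\beta+o(1)$. Note also that $\Lambda$ is strictly increasing for $\beta>\alpha^{-1/2}$.

### 2.1. Lower bound

**Theorem 1 (Lower Bound).** *Let $x_\star$ be a random signal.*

*(a) Suppose that $G$ is locally tree-like and $\alpha<\alpha_c$. Every unit-norm estimator $\widetilde x$ and every estimated set $\widetilde\pi$ of $k$ vertices satisfy*

$$
\mathbb E\langle\widetilde x,x_\star\rangle^2\to0,\qquad \mathbb E|\widetilde\pi\cap\pi_\star|=o(k).
$$

*(b) For every $G$ and $\alpha$, every unit-norm estimator satisfies $\limsup\mathbb E\langle\widetilde x,x_\star\rangle^2\le q(\alpha)$, even if it is given $\pi_\star$.*

By (a), the minimax Frobenius loss tends to $\sqrt2$, the largest value the loss can take. Part (b) is the known-path benchmark, which Theorem 2 will match.

The proof groups the competing paths by their intersection with $\pi_\star$. Call $\pi\cap\pi_\star$ the *trace* of $\pi$. Let $\mathcal T$ be the set of all traces, and $N_I$ the number of paths with trace $I$.

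**Lemma 1 (Traces).** *For every $I\in\mathcal T$, we have $N_I\le e^{h_k(k-|I|)}$. If $G$ is locally tree-like, then $k^{-1}\log|\mathcal T|\to0$ in probability.*

*Proof.* See Appendix A. ∎

Next, consider the data on the true path, $W=Y_{\pi_\star}$, whose law does not depend on $\pi_\star$. The density of a set of rows $W_I$ with respect to standard Gaussian noise is

$$
L(M)=\mathbb E_\xi\left[(1+\beta\|\xi_I\|^2)^{-n/2}\exp\frac{\beta\|M^\top\xi_I\|^2}{2(1+\beta\|\xi_I\|^2)}\right].\tag{4}
$$

This function depends on $I$ only through the number of rows. Let $D(j,n)=\mathbb E\log L(W_I)$ for $|I|=j$.

**Lemma 2 (One Path).** *We have $D(k,n)/k\to\Psi$. Moreover, every unit-norm estimator $\widetilde\xi(W)$ satisfies $\limsup\mathbb E\langle\widetilde\xi,\xi\rangle^2\le q$.*

**Lemma 3 (Parts of a Path).** *We have $D(j,n)\le(j/k)D(k,n)$. For every $\delta>0$ there is $c>0$ such that, for large $k$ and all $I$,*

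$$
\Pr\big(|\log L(W_I)-D(|I|,n)|>\delta k\big)\le e^{-ck}.
$$

*Proofs.* See Appendices B and C. ∎

**Proof of Theorem 1.** Part (b) follows from Lemma 2, since the rows outside $\pi_\star$ are independent noise.

Now let $G$ be locally tree-like. The family $\mathcal T$ is independent of $W$. By Lemmas 1–3 and a union bound, for every $\alpha$ and every $\delta>0$, w.h.p.

$$
\log L(Y_I)\le|I|\Psi+\delta k\quad\text{for all }I\in\mathcal T,\qquad |\mathcal T|\le e^{\delta k}.
$$

If $\pi$ has trace $I$, integrating out its noise rows gives

$$
\mathbb E[L(Y_\pi)\mid\pi_\star,W]=L(Y_I).
$$

Consequently, for any nonempty set $\mathcal J\subseteq\{0,\dots,k\}$, conditional Markov's inequality gives, w.h.p.,

$$
\frac1{|\mathcal P(G)|}\sum_{\pi:\,|\pi\cap\pi_\star|\in\mathcal J}L(Y_\pi)\ \le\ e^{3\delta k}\max_{j\in\mathcal J}e^{(\Psi-h_k)j}.\tag{5}
$$

We will use (5) on both sides of the threshold.

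The posterior probability of $\pi$ is $L(Y_\pi)/(|\mathcal P(G)|\bar L)$, where

$$
\bar L=\frac1{|\mathcal P(G)|}\sum_\pi L(Y_\pi)
$$

is the density of $Y$ with respect to pure noise. As for any likelihood ratio under its own law, $\Pr(\bar L\le1/k)\le1/k$.

Suppose that $\Psi<h$. Fix $\epsilon>0$, and apply (5) with $\mathcal J=\{j\ge\epsilon k\}$ and $3\delta<\epsilon(h-\Psi)$. The posterior mass of paths sharing at least $\epsilon k$ vertices with $\pi_\star$ tends to zero in probability. Hence a posterior sample $(\pi',x')$ satisfies $\mathbb E|\pi'\cap\pi_\star|=o(k)$.

Since $\mathbb E\sum_i\xi_i^4=3/(k+2)$, Cauchy–Schwarz gives

$$
\mathbb E\langle x',x_\star\rangle^2\le\mathbb E\|(x_\star)_{\pi'}\|^2\le\Big(\frac3k\,\mathbb E|\pi'\cap\pi_\star|\Big)^{1/2}\to0 .
$$

It remains to pass from the posterior sample to arbitrary estimators. Put $P=\mathbb E[x_\star x_\star^\top\mid Y]$ and $p_v=\Pr(v\in\pi_\star\mid Y)$. Given $Y$, the sample and the truth are independent with the same law. Therefore

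$$
\mathbb E\langle\widetilde x,x_\star\rangle^2\le(\mathbb E\|P\|_F^2)^{1/2}=(\mathbb E\langle x',x_\star\rangle^2)^{1/2}\to0,
$$

$$
\mathbb E|\widetilde\pi\cap\pi_\star|\le\Big(k\,\mathbb E\sum_vp_v^2\Big)^{1/2}=\big(k\,\mathbb E|\pi'\cap\pi_\star|\big)^{1/2}=o(k).\qquad∎
$$

### 2.2. Upper bound

The matching upper bound is attained by (2), which uses neither $\beta$ nor the distribution of the signal.

**Theorem 2 (Upper Bound).** *Let $\alpha>\alpha_c$. There are positive constants $c,C,C_0$, depending only on $(\alpha,\beta,h)$, for which the canonical estimator has the following properties.*

*(a) For every layer graph and every $x_\star\in\mathcal X(G)$, w.h.p. $\langle\widehat x,x_\star\rangle^2\ge c$.*

*(b) If $G$ is locally tree-like and $x_\star$ is a random signal, then, in probability,*

$$
\langle\widehat x,x_\star\rangle^2\to q(\alpha),\qquad |\widehat\pi\setminus\pi_\star|/k\to0 .
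$$

*(c) If, in addition, $G$ has no $r$-fork for any $r\le C_0\log k$, then for every fixed $\ell$,*

$$
\limsup_{k\to\infty}\Pr\big(|\widehat\pi\setminus\pi_\star|\ge\ell\big)\le Ce^{-c\ell}.
$$

Theorems 1(a) and 2(a) identify $\alpha_c$ as the exact minimax threshold for correlation on tree-like graphs. Whenever $p/k\to\infty$, no guarantee expressed only through $(p,k,d,\beta)$ can have a smaller constant. Part (c) applies to de Bruijn layer graphs once $p$ is a sufficiently large power of $k$.

We need an exponential version of Fact 1, and a link between the objective in (2) and the likelihood.

**Lemma 4 (Exponential Bounds).** *In Fact 1, allow $(1+o(1))k$ rows and spike $\beta+o(1)$. For every $\eta>0$ there is $c=c(\eta,\alpha,\beta)>0$ such that, for large $k$, the following hold with probability at least $1-e^{-ck}$:*

- *The four quantities in Fact 1 are within $\eta$ of their limits.*
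- *Every unit vector $y$ with $\|M^\top y\|^2\ge(\Lambda(\beta)-c)n$ satisfies $|\langle y,x\rangle^2-q|\le\eta$.*

For a $k\times n$ matrix $M$, let $\sigma(M)\in\mathbb R^k$ list its singular values in decreasing order, padded with zeros.

**Lemma 5 (Comparison).** *Fix $C$. Suppose that $M,M'\in\mathbb R^{k\times n}$ satisfy*

$$
\|M\|\le\|M'\|\le C\sqrt k,\qquad\|\sigma(M)-\sigma(M')\|\le C\sqrt k .
$$

*Then $\log L(M')\ge\log L(M)-o(k)$, uniformly over such pairs.*

*Proofs.* See Appendix D. ∎

**Proof of Theorem 2.** We first check the bounds of order $\sqrt k$ in Lemma 5 for all paths at once. The map $M\mapsto\sigma(M)$ is 1-Lipschitz in Frobenius norm. By the Gaussian Poincaré inequality, each singular value of $Z_\pi$ has variance at most one. So $\mathbb E\|\sigma(Z_\pi)-\bar\sigma\|\le\sqrt k$, where $\bar\sigma=\mathbb E\sigma(Z_\pi)$ does not depend on $\pi$. Gaussian concentration and a union bound over $e^{O(k)}$ paths give, w.h.p.,

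$$
\|Z_\pi\|\le C\sqrt k,\qquad\|\sigma(Z_\pi)-\bar\sigma\|\le C\sqrt k\qquad\text{for all }\pi .
$$

The signal has Frobenius norm $\sqrt\beta\|u\|=O(\sqrt k)$ w.h.p., so the same bounds hold for $Y_\pi$.

*Part (a).* Take any $\beta'$ with $\Psi':=\Psi(\alpha,\beta')>h$. Let $L'$ be the density (4) for spike $\beta'$, and let $W'$ be an independent one-path sample with that spike.

Fix $\delta>0$. By Lemmas 2, 3 and 5, w.h.p. every path with $\|Z_\pi\|\ge\|W'\|$ has $L'(Z_\pi)\ge e^{(\Psi'-\delta)k}$. However, $\mathbb E\sum_\pi L'(Z_\pi)=e^{h_kk}$. For $\delta<\Psi'-h$, Markov's inequality shows that w.h.p. no such path exists. Fact 1 then gives, w.h.p.,

$$
\max_\pi\|Z_\pi\|^2\le(\Lambda(\beta')+o(1))\,n.\tag{6}
$$

Since $\Psi>h$, we may choose $\beta'<\beta$. Optimality of $\widehat x$ implies

$$
\|Y_{\pi_\star}\|\le\|Y^\top\widehat x\|\le\sqrt\beta\,\|u\|\,|\langle\widehat x,x_\star\rangle|+\max_\pi\|Z_\pi\| .
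$$

Thus, w.h.p.,

$$
|\langle\widehat x,x_\star\rangle|\ge\frac{\sqrt{\Lambda(\beta)}-\sqrt{\Lambda(\beta')}}{\sqrt\beta}-o(1).
$$

*Part (b).* Fix $\epsilon,\delta>0$. Since $\|Y_{\widehat\pi}\|\ge\|W\|$, Lemmas 2, 3 and 5 give $L(Y_{\widehat\pi})\ge e^{(\Psi-\delta)k}$ w.h.p. On the other hand, (5) with $\mathcal J=\{j\le(1-\epsilon)k\}$ gives

$$
\sum_{\pi:\,|\pi\setminus\pi_\star|\ge\epsilon k}L(Y_\pi)\le\exp\big\{\big(\Psi-\epsilon(\Psi-h_k)+3\delta\big)k\big\}.
$$

For $4\delta<\epsilon(\Psi-h)$, the path $\widehat\pi$ cannot occur in this sum. This proves the claim about the path.

Hence, for some deterministic $\epsilon_k\to0$, w.h.p. $\widehat\pi$ is a *near path*, meaning that $|\widehat\pi\setminus\pi_\star|\le\epsilon_kk$. By Lemma 1, there are w.h.p. only $e^{o(k)}$ near paths.

Condition on $(\pi_\star,\xi,u)$, with $\|u\|^2/n\to1$. A union bound makes Lemma 4 valid for $Y_{\pi\cup\pi_\star}$ simultaneously over all near paths $\pi$. Since

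$$
\|Y^\top\widehat x\|^2\ge\|W\|^2=(\Lambda(\beta)+o(1))n,
$$

we obtain $\langle\widehat x,x_\star\rangle^2\to q$.

*Part (c)* requires a finer comparison among near paths and is proved in Appendix E. ∎

The two bounds also determine the limiting value of (2) on pure noise.

**Corollary 1.** *Let $G$ be locally tree-like, and define $\beta_c$ by $\Psi(\alpha,\beta_c)=h$. For samples from $\mathcal N(0,\mathbf I)$, the maximum in (2) tends to $\Lambda(\beta_c)$ in probability.*

*Proof.* The upper bound is (6), with $\beta'\downarrow\beta_c$.

For the lower bound, plant a random signal with $\alpha^{-1/2}<\beta<\beta_c$. By (5), $\bar L\le e^{o(k)}$ w.h.p. By Fact 1, for each $\eta>0$ the event $\max_\pi\|Y_\pi\|^2\ge(\Lambda(\beta)-\eta)n$ also holds w.h.p. Changing measure, this event has probability at least $e^{-o(k)}$ under pure noise.

The function $\max_\pi\|Z_\pi\|$ is 1-Lipschitz. By Gaussian concentration, it is therefore w.h.p. at least $\sqrt{(\Lambda(\beta)-\eta)n}-o(\sqrt k)$. Let $\eta\downarrow0$ and $\beta\uparrow\beta_c$. ∎

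## 3. Graphs with short detours

If a sequence of graphs is not locally tree-like, then a subsequence satisfies the hypothesis of the next theorem. So the tree-like assumption is necessary both for Theorem 1(a) and for path recovery in Theorem 2(b).

**Theorem 3 (Converse).** *Suppose that, for some fixed $r$ and $\kappa>0$, at least $\kappa p$ vertices are $r$-forks. Let $x_\star$ be a random signal.*

*(a) For every finite $\alpha$, every estimated path misses $\Omega(k)$ vertices of $\pi_\star$ in expectation.*

*(b) For some $\alpha<\alpha_c$, a posterior sample $x'$ satisfies $\liminf\mathbb E\langle x',x_\star\rangle^2>0$.*

*Proof.* Some residue class of layers modulo $r$ contains at least $\kappa p/r$ forks. Reveal $\xi$, $u$, and the vertices of $\pi_\star$ in those layers. Given this information, the segments between consecutive revealed vertices are independent, together with the observations in their layers. Each segment is a priori uniform among the candidates with the given endpoints.

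Call a segment *ambiguous* if it has at least two candidates and

$$
\|u\|^2\sum_{i\text{ in the segment}}\xi_i^2\le2rn/k .
$$

A segment starting at a fork has at least two candidates with probability at least $d^{-r}$. The displayed condition is independent of the path and, by Markov's inequality, has probability at least $1/2$. So the expected number of ambiguous segments is at least $\kappa k/(2rd^r)$.

An ambiguous segment poses a test among at most $d^r$ equally likely Gaussian laws, with identity covariance and means at bounded distance. Its Bayes error is bounded below by a positive constant, uniformly for bounded $\alpha$. This proves (a).

The entropy of a distribution is at least one minus its largest probability. The same argument therefore gives $H(\pi_\star\mid Y)\ge c_0k$, with $c_0>0$ uniform over $\alpha\le\alpha_c$. The divergence of the law of $Y$ from pure noise is

$$
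\mathbb E\log\bar L=D(k,n)-\log|\mathcal P(G)|+H(\pi_\star\mid Y)\ge(\Psi-h+c_0-o(1))\,k.\tag{7}
$$

Fix $\alpha<\alpha_c$ with $\Psi-h+c_0>0$.

Let $y_1,\dots,y_n$ be the samples, and put

$$
\rho_t=\mathbb E\big\|\mathbb E[x_\star x_\star^\top\mid y_1,\dots,y_t]\big\|_F^2 .
$$

This is nondecreasing in $t$, and $\rho_n=\mathbb E\langle x',x_\star\rangle^2$.

Given $y_1,\dots,y_t$ and $u_{t+1}=z$, the next sample is a posterior mixture of the laws $\mathcal N(\sqrt\beta zx,\mathbf I)$. By convexity, its divergence from $\mathcal N(0,\mathbf I)$ is at most $\beta z^2/2$. It is also at most the $\chi^2$-divergence

$$
\mathbb E\,e^{\beta z^2\langle x_1,x_2\rangle}-1\le e^{\beta z^2}\,\mathbb E|\langle x_1,x_2\rangle|,
$$

where $x_1,x_2$ are independent draws from that posterior. The chain rule and Jensen's inequality yield

$$
\mathbb E\log\bar L\le n\,\mathbb E_{z\sim\mathcal N(0,1)}\min\big\{\beta z^2/2,\ e^{\beta z^2}\sqrt{\rho_n}\big\}.
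$$

If $\rho_n\to0$ along a subsequence, dominated convergence makes the right-hand side $o(k)$. This contradicts (7). ∎

## 4. Conclusions

At bounded degree, the sample size needed for correlation in Graph Path PCA can be brought down to the solution of $\Psi(n/k,\beta)=k^{-1}\log|\mathcal P(G)|$. On locally tree-like graphs it can go no lower. For a random signal on those graphs, the canonical estimator is asymptotically optimal at every $\alpha\ne\alpha_c$.

We have not determined the behavior at $\alpha_c$, the exact worst-case loss above it, or the threshold of graphs with many short detours. The results are statistical, and we do not claim that (2) can be computed efficiently at these sample sizes.

## A. Proof of Lemma 1 – Traces

A uniform path is a random walk from a uniform vertex of the first layer. By regularity, its vertex in every layer is uniform. Given its past, it visits any prescribed next vertex with probability at most $1/d$.

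It therefore contains a nonempty set $I\subseteq\pi_\star$ with probability at most $m^{-1}d^{1-|I|}$, which gives $N_I\le d^{k-|I|}$. Since $m\ge d$, we have $\log d\le h_k$, and the first claim follows. For $I=\emptyset$ it is immediate.

A trace is determined by its *gaps*, the maximal runs of layers in which the two paths differ. Fix $r$, and let $F_r$ count the $r$-forks on $\pi_\star$. Then $\mathbb EF_r=o(k)$.

At most $k/r$ gaps have length $r$ or more. At most $r+1$ begin in the first layer or in the last $r$ layers. Every other gap immediately follows an $r$-fork: the paths rejoin within $r$ steps, and both can be continued along $\pi_\star$.

So each trace has at most $b=F_r+k/r+r+1$ gaps, and

$$
|\mathcal T|\le\sum_{j\le2b}\binom{k+1}{j}.
$$

For large fixed $r$, w.h.p. $b\le2k/r$, and the sum is then $\exp(O(kr^{-1}\log r))$. Let $r\to\infty$. ∎

## B. Proof of Lemma 2 – One Path

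Let $Q_t$ be the largest value of $\mathbb E\langle\widetilde\xi,\xi\rangle^2$ over unit-norm estimators using $t$ columns of $W$. It is nondecreasing in $t$. By Fact 1, $\liminf Q_{\lfloor ak\rfloor}\ge q(a)$ for every $a>0$.

Given the first $t$ columns, project the next column onto the optimal $\widetilde\xi$. The projection has conditional second moment

$$
1+\beta\,\mathbb E[\langle\widetilde\xi,\xi\rangle^2\mid\text{first }t\text{ columns}].
$$

Any real law $\nu$ with second moment $1+s$ satisfies

$$
\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))=\mathrm{KL}(\nu\,\|\,\mathcal N(0,1+s))+\psi(s)\ge\psi(s).
$$

The chain rule, data processing and convexity of $\psi$ now give

$$
D(k,t+1)-D(k,t)\ge\psi(\beta Q_t).\tag{8}
$$

Let $N=\lfloor ak\rfloor$ with $a>\max\{\alpha,\beta^{-2}\}$. Summing (8) and applying Fatou's lemma,

$$
\liminf\frac{D(k,n)}k\ge\Psi,\qquad
\liminf\frac{D(k,N)-D(k,n)}k\ge\Psi(a,\beta)-\Psi.\tag{9}
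$$

For the other direction, write $D(k,N)=N\psi(\beta)-\mathrm{MI}$, where $\mathrm{MI}$ is the mutual information between $\xi$ and $N$ columns.

Fix $0<q'<q(a)$, and consider the event that the empirical principal component has squared inner product at least $q'$ with $\xi$. By Fact 1, it holds w.h.p. If $\xi$ were independent of the data, the spherical cap bound would give it probability at most $(1-q')^{(k-1)/2}$. Data processing and $q'\uparrow q(a)$ therefore give

$$
\liminf\frac{\mathrm{MI}}k\ge-\tfrac12\log(1-q(a)).
$$

Using (3), we obtain

$$
\limsup\frac{D(k,N)}k\le a\psi(\beta)+\tfrac12\log(1-q(a))=\Psi(a,\beta)+a\,\psi\Big(\frac1{a\beta}\Big).
$$

Subtracting the second inequality of (9) shows that $\limsup D(k,n)/k\le\Psi+a\psi(1/(a\beta))$. The last term tends to zero as $a\to\infty$. Hence $D(k,n)/k\to\Psi$.

Finally, (8) gives $(n'-n)\psi(\beta Q_n)\le D(k,n')-D(k,n)$ for $n'>n$. Take $n'/k\to\alpha+\epsilon$ and then let $\epsilon\downarrow0$. This yields $\limsup\psi(\beta Q_n)\le\psi(\beta q)$, which is the second claim. ∎

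## C. Proof of Lemma 3 – Parts of a Path

The first claim is Han's inequality. The increment $D(j+1,n)-D(j,n)$ is the expected divergence from $\mathcal N(0,\mathbf I_n)$ of one row given $j$ others. The rows are exchangeable, and further conditioning cannot decrease this expected divergence. So the increments are nondecreasing in $j$, and $D(0,n)=0$.

For concentration, differentiate (4). The gradient of $\log L$ at $M$ is an average of matrices

$$
\frac{\beta\,\xi_I\xi_I^\top M}{1+\beta\|\xi_I\|^2},
$$

each of Frobenius norm at most $\|M\|$. Thus $\log L$ is $C\sqrt k$-Lipschitz on the convex set $\{\|M\|\le C\sqrt k\}$.

For a large constant $C$, the event $\{\|u\|,\|Z_{\pi_\star}\|\le C\sqrt k\}$ has probability at least $1-e^{-k}$. On this event, $W$ is an $O(1)$-Lipschitz function of $(\sqrt k\,\xi,u,Z_{\pi_\star})$. So $\log L(W_I)$ is an $O(\sqrt k)$-Lipschitz function of these variables there.

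Extend it to the whole space with the same Lipschitz constant. Spherical and Gaussian concentration show that $\log L(W_I)$ is within $\delta k$ of a deterministic center, except with probability $e^{-c(\delta)k}$.

Finally,

$$
|\log L(M)|\le\tfrac n2\log(1+\beta)+\tfrac12\|M\|^2 .
$$

Hence $k^{-1}\log L(W_I)$ is bounded in $L^2$, and the center is within $o(k)$ of the mean. All bounds are uniform in $I$. ∎

## D. Proofs of Lemmas 4 and 5 – Spectral Estimates

**Lemma 4.** Singular values are 1-Lipschitz in $Z$. Fact 1 and Gaussian concentration therefore handle $\sigma_1$ and $\sigma_2$.

The quantity

$$
\Gamma=\max\big\{\|M^\top y\|:\ \|y\|=1,\ |\langle y,x\rangle^2-q|\ge\eta\big\}
$$

is also 1-Lipschitz. By Fact 1, w.h.p. every feasible $y$ is at an angle bounded away from zero from the top left singular direction. By the spectral gap, the median of $\Gamma/\sqrt n$ is then at most $\sqrt{\Lambda(\beta)}-2c'$, for some $c'=c'(\eta,\alpha,\beta)>0$.

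Concentration gives $\Gamma/\sqrt n\le\sqrt{\Lambda(\beta)}-c'$ except with exponentially small probability. This proves the second assertion. Together with the bound on $\sigma_1$, it also gives the claim for the left singular vector. The same argument applied to $M^\top$ handles the right singular vector. ∎

**Lemma 5.** Write $\sigma=\sigma(M)$, $\sigma'=\sigma(M')$ and $\theta=\beta/(2+2\beta)<1$. By rotation invariance,

$$
L(M)=(1+\beta)^{-n/2}\,\mathbb E\exp\Big(\theta\sum_i\sigma_i^2\xi_i^2\Big).
$$

Fix $\delta>0$, and let

$$
R=\{1\}\cup\{i:\sigma_i^2>\sigma_i'^2+\delta k\}.
$$

The hypotheses give $|R|\le1+4C^4/\delta^2$.

Choose a finite set $\mathcal V$ of unit vectors in $\mathbb R^R$ such that $\|z\|^2\le\max_{\omega\in\mathcal V}\langle z,\omega\rangle^2+\delta$ whenever $\|z\|\le1$. Its size is bounded in terms of $C$ and $\delta$. Since $\sigma_i\le\sigma_1'$ for all $i$,

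$$
\sum_i\sigma_i^2\xi_i^2\le\max_{\omega\in\mathcal V}\sigma_1'^2\langle\xi_R,\omega\rangle^2+\sum_{i\notin R}\sigma_i'^2\xi_i^2+(C^2+1)\delta k .
$$

Exponentiate, and bound the maximum by a sum. In each term, rotate $\mathbb R^R$ so that $\omega$ becomes the first coordinate vector. This gives

$$
L(M)\le|\mathcal V|\,e^{(C^2+1)\delta k}L(M').
$$

Since $\delta$ is arbitrary, the lemma follows. ∎

## E. Details in proof of Theorem 2(c)

Fix a near path $\pi$ with trace $I$. Put $J=\pi_\star\setminus I$, $J'=\pi\setminus I$ and $\ell=|J|=|J'|$. It suffices to treat $\ell\ge2$.

There are $e^{o(k)}$ near paths. Estimates with exponentially small failure probability therefore hold for all of them at once, and the $o(1)$ terms below are uniform over near paths, w.h.p.

**Reduction to one direction.** Let $B=Y_I^\top Y_I/n$, with top eigenvalue $\lambda_I$ and unit eigenvector $v$. Let $\lambda=\|Y_{\pi_\star}\|^2/n=\Lambda(\beta)+o(1)$. Almost surely, $\lambda>\lambda_I$.

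W.h.p. $\sum_i\xi_i^4\le4/k$, so $\|\xi_J\|^2\le2\sqrt{\epsilon_k}$. Conditionally on $(\xi,u)$, Lemma 4 therefore applies to $Y_I$. It shows that the second eigenvalue of $B$ stays a constant below $\Lambda(\beta)$, and that

$$
\frac{\beta\langle u,v\rangle^2}{k}=s+o(1),\qquad s:=\frac{\alpha\beta^2-1}{1+\beta}.\tag{10}
$$

For $K\in\{J,J'\}$, define

$$
A_K=\frac1nY_K(\lambda\mathbf I-B)^{-1}Y_K^\top .
$$

Conjugating by $(\lambda\mathbf I-B)^{-1/2}$ shows that $\lambda_{\max}(B+Y_K^\top Y_K/n)-\lambda$ has the sign of $\lambda_{\max}(A_K)-1$. Thus $\lambda_{\max}(A_J)=1$, and $\lambda_{\max}(A_{J'})\ge1$ if $\pi=\widehat\pi$.

By Fact 1, all but one of the eigenvalues of $\lambda\mathbf I-B-Y_J^\top Y_J/n$ are at least a constant $c>0$. Since $\lambda\mathbf I-B\preceq\lambda\mathbf I$, the same conjugation gives $\lambda_2(A_J)\le1-c/\lambda$.

Let $R$ be the inverse of $\Lambda(\beta)\mathbf I-B$ on $v^\perp$, extended by zero on $v$, and put $t=\operatorname{tr}R/n$. The matrix $R$ has bounded norm and is independent of $Z_K$. The Hanson–Wright inequality and a net of size $9^\ell=e^{o(k)}$ give

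$$
\|Z_KRZ_K^\top/n-t\mathbf I\|=o(1).
$$

Also, $\|Y_K-Z_K\|=o(\sqrt n)$ and $\|Y_K\|=O(\sqrt n)$. Hence, in operator norm,

$$
A_K=\frac{(Y_Kv)(Y_Kv)^\top}{n(\lambda-\lambda_I)}+t\mathbf I+o(1).
$$

The bound on $\lambda_2(A_J)$ keeps $1-t$ bounded away from zero. Comparing top eigenvalues, we conclude that $\pi=\widehat\pi$ implies

$$
\|Y_{J'}v\|^2\ge(1-o(1))\,\|Y_Jv\|^2.\tag{11}
$$

**The union bound.** First, $\psi(s)\ge\Psi$. Both sides vanish at $\alpha=\beta^{-2}$, and their derivatives in $\alpha$ satisfy

$$
\frac{\partial\psi(s)}{\partial\alpha}=\frac{q\beta^2}{2(1+\beta)}\ge\frac{(\beta q)^2}{2(1+\beta q)}\ge\psi(\beta q).
$$

Since $\Psi>h$, we can fix $0<s_0<s_1<s$ with $\psi(s_0)>h$. For large $k$, (11) forces at least one of

$$
\|Y_Jv\|^2\le(1+s_1)\ell,\qquad\|Y_{J'}v\|^2\ge(1+s_0)\ell .
$$

The first event depends only on the trace. We have

$$
Y_Jv=\sqrt\beta\,\langle u,v\rangle\xi_J+Z_Jv,
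$$

where $Z_Jv$ is standard Gaussian and independent of $(\xi,u,v)$. For each fixed $\eta>0$, the inequality $k\|\xi_J\|^2\ge(1-\eta)\ell$ fails with probability exponentially small in $\ell$. By the lower tail bound for a noncentral $\chi^2$ variable, the probability that the first event and (10) both hold is at most $Ce^{-c\ell}$.

In the second event, $Y_{J'}v$ is standard Gaussian, so its probability is at most $e^{-\psi(s_0)\ell}$. By Lemma 1, at most $e^{h_k\ell}$ paths share the trace. Each trace therefore contributes at most $Ce^{-c_1\ell}$, with $c_1=c_1(\alpha,\beta,h)>0$.

Finally, every gap that does not touch an end of the path has length at least $g=\lfloor C_0\log k\rfloor$. A trace missing $\ell$ vertices is specified by the lengths of its two end gaps and by at most $\ell/g$ interior intervals. There are at most $(\ell+1)^2k^{2\ell/g}$ such traces.

Choose $C_0$ so that $k^{2/g}\le e^{c_1/2}$ for large $k$. For $\ell_0\ge2$,

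$$
\Pr\big(|\widehat\pi\setminus\pi_\star|\ge\ell_0\big)\le o(1)+C\sum_{\ell\ge\ell_0}(\ell+1)^2e^{-c_1\ell/2},
$$

which proves Theorem 2(c). ∎
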